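# A RANDOM NEURAL LAYER SEES FINITELY MANY MOMENTS OF CONCENTRATED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article determines which statistics of a concentrated random vector in $\mathbb R^p$ survive a layer of $m$ random neurons. The activation is arbitrary, and the neurons carry a noise of arbitrarily small fixed size. For $m\le p^{K/(K+1)-\epsilon}$, we show that the moments of the data up to order $K\ge2$ determine the joint law of all the neurons in total variation. The exponent is optimal for every $K$. In particular, concentrated data are indistinguishable from Gaussian data up to width $p^{2/3-\epsilon}$. At any width $p^{1-\delta}$, finitely many moments determine the performance of every network built on the layer, however it is trained. The law of the layer and the optimal classifier can moreover be learned in polynomial time.

***Index Terms*—** Neural networks, concentration inequalities, universality, random projections, extreme learning machines.

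## 1. INTRODUCTION

Predictions computed from means and covariances alone often describe neural networks trained on data that are far from Gaussian. Louart and Couillet [1], building on [2], proposed concentration of measure as the explanation. They modelled the data as Lipschitz images of Gaussian vectors, a class that contains the outputs of generative networks [3], and analysed a ridge regression placed on a random layer. Later works extended Gaussian equivalence to other losses, for data whose relevant projections are nearly normal [4, 5], and described how it can fail [6, 7]. These results concern specific estimators. They leave open the question behind the whole approach: *which statistics of concentrated data can a neural network use at all?*

In this article, we answer the question for every network that begins with a random layer of width $m\le p^{1-\delta}$. We study the full law of the layer in total variation, a distance that no subsequent processing can increase. If two concentrated laws share their moments up to order $K$, the squared distance between their outputs is at most

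$$p^{o(1)}\left(\frac{m^{K+1}}{p^{K}}+\Big(\frac mp\Big)^{\lceil (K+1)/2\rceil}\right).$$

For suitable pairs of laws, it tends to one as soon as $m^{K+1}/p^K\to\infty$. Gaussian equivalence is thus the first level of a hierarchy, in which new moments become visible at widths $p^{2/3},p^{3/4},p^{4/5},\dots$

The closest earlier results are central limit theorems for random projections. They begin with fixed $m$ [8]. They include small powers of $p$ for log-concave laws [9], entropic bounds for noisy Gaussian projections [10], and nearly optimal rates for one projection under a Poincaré inequality [11]. To our knowledge, neither the threshold $p^{2/3}$ under concentration alone nor the higher levels were known. Learning Lipschitz functions under log-concave laws from polynomially many samples is studied in [12].

Moments naturally control statistics that involve few neurons at a time. The difficulty is to control all the others. The low-degree heuristic [13, 14, 15] predicts that low-order statistics are optimal among *efficient* procedures. Our main step shows that, for concentrated data, they control *all* procedures. We borrow three tools: Hoeffding's decomposition [16], the iteration of the Poincaré inequality [17], and Appell polynomials, which were used for Poincaré mixtures in [18].

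*Notation.* Tensors carry the Hilbert–Schmidt norm $\|\cdot\|$. For a symmetric tensor $T$, $\operatorname{tr}T$ is the contraction of two indices, so $\|\operatorname{tr}T\|\le\sqrt p\|T\|$. Constants $C$ depend only on fixed parameters, never on $p$, $m$, the activation or the data law. We write $a\lesssim b$ for $a\le p^{o(1)}b$, with the same uniformity. A quantity is *negligible* if it is $O(p^{-A})$ for every $A$. All statements are for large $p$.

## 2. SYSTEM SETTING

### 2.1. Basic notions of concentration of measure

**Definition 1** (Concentrated laws). *The class $\mathcal C_p$ consists of the laws of vectors $x\in\mathbb R^p$ with $\|\mathbb Ex\|^2\le p$ that satisfy the Poincaré inequality: for all $C^1$ functions $f$,*

$$\operatorname{Var}f(x)\le\mathbb E\|\nabla f(x)\|^2.\tag{1}$$

Inequality (1) extends to Hilbert-valued functions by summing over coordinates. It holds for standard Gaussian vectors, and it is stable under products and 1-Lipschitz maps. After rescaling by a constant, it therefore covers the data model of [1]. It also gives $\mathbb P(|f-\mathbb Ef|>t)\le Ce^{-t/C}$ for 1-Lipschitz $f$ [19].

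Let $\psi(\theta)=\log\mathbb Ee^{\theta^{\mathsf T}x}$. The cumulants and the Appell tensors of $x$ are

$$\kappa_j=\nabla^j\psi(0),\qquad A_j(x)=\nabla_\theta^j\,e^{\theta^{\mathsf T}x-\psi(\theta)}\big|_{\theta=0}.$$

For $j\ge1$, $i\le j$ and symmetric $T$, differentiation gives

$$\mathbb EA_j=0,\qquad \nabla^i\langle T,A_j\rangle=\tfrac{j!}{(j-i)!}\,T[A_{j-i}],\tag{2}$$

where brackets denote contraction.

**Lemma 1** (Cumulants). *In $\mathcal C_p$, for each $j\ge3$, we have $\|\kappa_j\|^2\le Cp$ and $\|\operatorname{tr}\kappa_j\|^2\le Cp$.*

*Proof.* Let $j\ge1$. By (2) and $j$ applications of (1), $\mathbb E\langle T,A_j\rangle^2\le j!^2\|T\|^2$. By duality,

$$\|\mathbb E[fA_j]\|\le j!\sqrt{\operatorname{Var}f}.$$

The tensor $\mathbb E[fA_j]$ is the $j$-th derivative at zero of $\theta\mapsto\mathbb E[fe^{\theta^{\mathsf T}x-\psi(\theta)}]$. Taking $f=v^{\mathsf T}x$ gives $\|\kappa_{j+1}[v]\|\le j!\|v\|$, hence the first bound.

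For $f=\|x\|^2$, the variance is at most $8p$ and the tilted mean is $\Delta\psi+\|\nabla\psi\|^2$. So $\operatorname{tr}\kappa_{j+2}$ differs from $\mathbb E[fA_j]$ by boundedly many contractions of two cumulants along one index. In each of them, one factor has order at least two and is a bounded operator on $\mathbb R^p$. The other has norm at most $C\sqrt p$. □

The following recursion drives the main argument.

**Lemma 2.** *Let $u_0,\dots,u_{k+1},a,b\ge0$, with $ab\le1/8$. Suppose that, for all $0\le j\le k$,*

$$u_j\le au_{j+1}+\sum_{i<j}b^{j-i}u_i.$$

*Then $u_0\le(2a)^{k+1}u_{k+1}$.*

*Proof.* Suppose $u_i\le2au_{i+1}$ for all $i<j$. The sum is then at most $u_j\sum_{l\ge1}(2ab)^l\le u_j/3$, so $u_j\le2au_{j+1}$. Conclude by induction. □

### 2.2. Setting

Fix $\delta\in(0,1)$ and $\eta>0$, both as small as desired. Let $1\le m\le p^{1-\delta}$ and $\rho=m/p$. For $x\sim\mu\in\mathcal C_p$, the layer computes

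$$z=Wx+\xi,\qquad y=\sigma(z).$$

The rows $w_i$ of $W\in\mathbb R^{m\times p}$ have law $\mathcal N(0,I_p/p)$. The $\xi_i$ have the logistic density $\varphi(t)=(4\eta)^{-1}\cosh^{-2}(t/2\eta)$. All these variables are independent. The activation $\sigma$ is any Borel function, applied entrywise.

We shall use that $\varphi$ is log-concave, that $|\varphi'/\varphi|\le1/\eta$, and that each $\varphi^{(j)}/\varphi$, $j\ge1$, is bounded and centered under $\varphi$.

We write $\omega_i=(w_i,y_i)$, and denote by $P_\mu$ the law of $\omega=(\omega_1,\dots,\omega_m)$. The weights are thus observed. If $P_\mu^W$ is the law of $y$ given $W$, then

$$\operatorname{TV}(P_{\mu_1},P_{\mu_2})=\mathbb E_W\operatorname{TV}(P^W_{\mu_1},P^W_{\mu_2}).$$

**Definition 2** (Order of a statistic). *A statistic has order $k$ if it can be written $q=\sum_{|S|\le k}q_S(\omega_S)$, where $\omega_S=(\omega_i)_{i\in S}$. We denote by $\|q\|_\star$ the infimum of $\sum_S\sup|q_S|$ over such representations.*

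It is convenient to have bounded likelihoods. Let $M=(\log p)^{2/3}$. Choose a smooth 1-Lipschitz function $\chi$ with $|\chi|\le2M$ and $\chi(t)=t$ on $[-M,M]$. The *clipped layer* uses $\chi(w_i^{\mathsf T}x)$ in place of $w_i^{\mathsf T}x$. It differs from the true layer with probability at most

$$\mathbb P(\|x\|>3\sqrt p)+2me^{-M^2/18},$$

which is negligible.

Let $\lambda$ be the law of $(w_1,\sigma(\xi_1))$. In the clipped layer, given $x$, the $\omega_i$ are independent with $\lambda$-density

$$\ell_x(w,a)=\mathbb E\left[\frac{\varphi(\xi_1-\chi(w^{\mathsf T}x))}{\varphi(\xi_1)}\,\Big|\,\sigma(\xi_1)=a\right].$$

Put $R=e^{2M/\eta}=p^{o(1)}$. Since $|v^{\mathsf T}\nabla_x\ell_x|\le R|w^{\mathsf T}v|/\eta$, we have

$$R^{-1}\le\ell_x\le R,\qquad\|v^{\mathsf T}\nabla_x\ell_x\|_{L^2(\lambda)}\le\frac{R\|v\|}{\eta\sqrt p}.\tag{3}$$

## 3. MAIN RESULTS

### 3.1. Regression on the hidden layer

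Our core result shows that optimal predictors have low order, with no regularity assumption on the target.

**Theorem 1.** *Fix $k\ge1$ and let $\mu\in\mathcal C_p$. For every Borel $f:\mathbb R^p\to[-1,1]$, there is a statistic $q$ of order $k$, with $\sup|q_S|\le Cm^{k-|S|}$, such that*

$$\mathbb E\big(\mathbb E[f(x)\mid\omega]-q(\omega)\big)^2\lesssim\rho^{k+1}.$$

*This holds for both the true and the clipped layer.*

*Proof.* The left side equals $\mathbb E(f-q)^2-\min_{|h|\le1}\mathbb E(f-h(\omega))^2$. As $\sup|q|\le Cm^k$, clipping changes it negligibly, so we work with the clipped layer. We may assume $m>k$, since otherwise the conditional expectation itself has order $k$.

*Step 1: coefficients.* Let $\mathcal H$ be the space of centered functions in $L^2(\lambda)$. For a symmetric square-integrable statistic $h$, define $c_j^h(x)\in\mathcal H^{\otimes j}$ by taking $\mathbb E[h\mid x,\omega_1,\dots,\omega_j]$ and centering it under $\lambda$ in each of its $j$ variables. Hoeffding's decomposition, conditionally on $x$, gives

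$$\mathbb E[hh'\mid x]=\sum_{j=0}^m\binom mj\langle c_j^h,c_j^{h'}\rangle_x.\tag{4}$$

Here $\langle\cdot,\cdot\rangle_x$ is the $j$-th tensor power of the covariance form of $\ell_x\lambda$. By (3),

$$R^{-j}\|c\|^2\le\langle c,c\rangle_x\le R^j\|c\|^2.$$

Set $u_j(h)=(m^j\,\mathbb E\|c_j^h\|^2)^{1/2}$. Since $(m/j)^j\le\binom mj\le m^j$, we have $u_j(h)\lesssim\|h\|_{L^2}$ for $j\le k+1$.

Differentiating the $m-j$ integrated likelihoods, and using $\int\nabla\ell_x\,d\lambda=0$, gives

$$\nabla c_j^h(x)=(m-j)\int c^h_{j+1}(x)(\cdot,\omega')\,\nabla\ell_x(\omega')\,d\lambda(\omega').$$

Hence (1) and (3) yield, with $\varepsilon=R\sqrt\rho/\eta$,

$$\big(m^j\,\mathbb E\|c_j^h-\mathbb Ec_j^h\|^2\big)^{1/2}\le\varepsilon\,u_{j+1}(h).\tag{5}$$

*Step 2: prescribing mean coefficients.* Let $\mathcal Q$ be the closed space of statistics $q=\sum_{i\le k}\sum_{|S|=i}t_i(\omega_S)$, with $t_i\in\mathcal H^{\otimes i}$ symmetric. For such $q$,

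$$c_i^q(x)=t_i+\sum_{l>i}\binom{m-i}{l-i}\int t_l\,d(\ell_x\lambda)^{\otimes(l-i)}.\tag{6}$$

This system is triangular, so the means $\mathbb Ec_0^q,\dots,\mathbb Ec_k^q$ can be prescribed freely, and they determine $q$. As $c_{k+1}^q=0$, iterating (5) gives

$$u_i(q)\le\sum_{j=i}^k\varepsilon^{j-i}m^{j/2}\|\mathbb Ec_j^q\|.\tag{7}$$

*Step 3: statistics orthogonal to $\mathcal Q$.* Let $h$ be symmetric and orthogonal to $\mathcal Q$ under the law of $\omega$. Write $u_j=u_j(h)$. Fix $j\le k$, and put $t=\mathbb Ec_j^h$ and $\tau=m^{j/2}\|t\|$.

Choose $q\in\mathcal Q$ with $\mathbb Ec_j^q=t$ and all other means zero. Then $c_j^q=t$, the higher coefficients vanish, and $u_i(q)\le\varepsilon^{j-i}\tau$ for $i<j$. Split $c_j^h=t+(c_j^h-t)$ in (4) and use (5):

$$0=\mathbb E[hq]\ge(kR)^{-k}\tau^2-R^k\tau\Big(\varepsilon u_{j+1}+\sum_{i<j}\varepsilon^{j-i}u_i\Big).$$

Also $u_j\le\tau+\varepsilon u_{j+1}$. With $B=(kR^2)^k=p^{o(1)}$, we obtain

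$$u_j\le2B\varepsilon\,u_{j+1}+\sum_{i<j}(B\varepsilon)^{j-i}u_i.$$

Since $B\varepsilon\to0$, Lemma 2 applies and gives

$$\big\|\mathbb E[h\mid x]\big\|_{L^2}=u_0\lesssim\rho^{(k+1)/2}\|h\|_{L^2}.\tag{8}$$

*Step 4: conclusion.* Let $F=\mathbb E[f\mid\omega]$, which is symmetric, and let $h$ be its component orthogonal to $\mathcal Q$. Then $\|h\|_{L^2}^2=\mathbb E[Fh]=\mathbb E[f\,\mathbb E[h\mid x]]$. By (8), $\|h\|_{L^2}\lesssim\rho^{(k+1)/2}$.

It remains to obtain bounded terms. Let $\mathcal AF$ be the element of $\mathcal Q$ with the same mean coefficients as $F$ up to order $k$. The linear map $\mathcal A$ fixes $\mathcal Q$, and it has $L^2$ operator norm $p^{o(1)}$ by (4) and (7). Therefore

$$\|F-\mathcal AF\|_{L^2}=\|h-\mathcal Ah\|_{L^2}\lesssim\rho^{(k+1)/2}.$$

Finally $\sup|\mathbb Ec_i^F|\le2^i$. Downward induction in (6) gives $\sup|t_i|\le Cm^{k-i}$ for $q=\mathcal AF$. □

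### 3.2. Classification and the hierarchy of moments

We now consider two classes $\mu_1,\mu_2\in\mathcal C_p$. We write $P_1,P_2$ for their output laws and $\mathbb E_1,\mathbb E_2$ for the expectations. We first show that classes which low-order statistics cannot separate are not separated by any test.

**Theorem 2.** *For every $A>0$ there is $k=k(A,\delta)$ with the following property. Suppose that every statistic $q$ of order $k$ with $\|q\|_\star<\infty$ satisfies*

$$|\mathbb E_1q-\mathbb E_2q|\le\alpha\,\mathbb E_2|q|+p^{-k}\|q\|_\star.\tag{9}$$

*Then $\operatorname{TV}(P_1,P_2)\lesssim\alpha+p^{-A}$.*

*Proof.* Assume $\alpha\le1/2$. Choose an integer $r$ such that $\gamma^2:=p^{1-\delta r}\le p^{-2A}$, and let $k=4r$. We work with the clipped layer, where (9) holds with its last term doubled. Inner products and norms below are those of $L^2(\lambda)$, and sums run over $0\le i<m$.

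Under $P_u$, the density of $\omega_{i+1}$ given the preceding neurons is

$$\pi_{u,i}(\cdot)=\mathbb E_u[\ell_x(\cdot)\mid\omega_1,\dots,\omega_i]\in[R^{-1},R].$$

Apply Theorem 1, with $i$ neurons and order $r$, to $f=\ell_x(\omega')/R$ for each $\omega'$. Its construction is linear and measurable in $\omega'$. We obtain approximations $\hat\pi_{u,i}$ with

$$\sum_i\mathbb E_u\|\pi_{u,i}-\hat\pi_{u,i}\|^2\le\gamma^2.\tag{10}$$

Their terms are bounded, uniformly in $\omega'$, by numbers whose sum is at most $CRm^r\le p^r$. Put $d_i=\hat\pi_{1,i}-\hat\pi_{2,i}$ and

$$V=\sum_i\|d_i\|^2,\qquad H=\sum_i\big(d_i(\omega_{i+1})-\langle d_i,\hat\pi_{2,i}\rangle\big),\qquad D_u=\mathbb E_uV.$$

Both $V$ and $H$ have order $2r$ and $\star$-norm at most $4p^{2r+1}$. For them, the additive error in (9) is at most $\gamma^2$. Applying (9) to $V$ gives

$$D_2\le2D_1+2\gamma^2.\tag{11}$$

Under $P_1$, conditioning and (10) give

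$$\mathbb E_1H=\sum_i\mathbb E_1\langle d_i,\pi_{1,i}-\hat\pi_{2,i}\rangle\ge D_1-\gamma\sqrt{D_1}.$$

Under $P_2$, write

$$H=\sum_i\big(d_i(\omega_{i+1})-\langle d_i,\pi_{2,i}\rangle\big)+\sum_i\langle d_i,\pi_{2,i}-\hat\pi_{2,i}\rangle.$$

The first sum is a centered martingale with second moment at most $RD_2$. The second has $L^1$ norm at most $\gamma\sqrt{D_2}$. Applying (9) to $H$ thus gives

$$D_1\le\gamma\sqrt{D_1}+(2\gamma+\alpha\sqrt R)\sqrt{D_2}+\gamma^2.$$

Together with (11), this yields $\sqrt{D_1}\lesssim\alpha+\gamma$.

Now let the class $u$ be uniform on $\{1,2\}$, and set $\bar\pi_i=\mathbb E[\pi_{u,i}\mid\omega_1,\dots,\omega_i]\ge R^{-1}$. We use the chain rule for mutual information, the bound $\operatorname{KL}\le\chi^2$, and the $L^2$ optimality of conditional expectation:

$$I(u;\omega)\le R\sum_i\mathbb E\|\pi_{u,i}-\bar\pi_i\|^2\le R\sum_i\mathbb E\|\pi_{u,i}-\hat\pi_{2,i}\|^2\le R(2\gamma^2+D_1).$$

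Pinsker's inequality gives $\operatorname{TV}(P_1,P_2)^2\le2I(u;\omega)$, which concludes the proof. □

We can now state our main result.

**Theorem 3.** *Fix $K\ge2$.*

*(i) If $\mu_1,\mu_2\in\mathcal C_p$ satisfy $\mathbb E_1x^{\otimes j}=\mathbb E_2x^{\otimes j}$ for all $j\le K$, then, for every activation,*

$$\operatorname{TV}(P_1,P_2)^2\lesssim\alpha_0^2:=p\rho^{K+1}+\rho^{\lceil(K+1)/2\rceil}.$$

*(ii) There are product laws satisfying these hypotheses such that, for the identity activation, $\operatorname{TV}(P_1,P_2)\to1$ whenever $p\rho^{K+1}\to\infty$.*

*Proof of (i).* Assume $\alpha_0\le1$. We verify (9) for the true layer, for any fixed $k$. Let $A_j$ be the Appell tensors of $\mu_2$.

*Step 1: projected cumulants.* For a symmetric tensor $T$ of order $j$, define

$$N(T)^2=\mathbb E\|W^{\otimes j}T\|^2=\sum_{i_1,\dots,i_j\le m}\mathbb E\,T(w_{i_1},\dots,w_{i_j})^2.$$

Expand by Wick's formula. A pairing with $b$ pairs inside each copy of $T$ has value $p^{-j}\|\operatorname{tr}^bT\|^2$, and it leaves at most $j-b$ free indices. Hence

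$$N(T)^2\le C\sum_{0\le b\le j/2}\rho^{j-b}p^{-b}\|\operatorname{tr}^bT\|^2.\tag{12}$$

By Lemma 1, $\|\operatorname{tr}^b\kappa_j\|^2\le Cp^b$ for $b\ge1$ and $j\ge3$. So each cumulant of order $j>K$, of either law, satisfies

$$N(\kappa_j)^2\le C(p\rho^j+\rho^{\lceil j/2\rceil})\le C\alpha_0^2.$$

For $j\ge1$, the tensor $\mathbb E_1A_j=\nabla^je^{\psi_1-\psi_2}(0)$ is a sum of symmetrized products of differences of cumulants. Only orders greater than $K$ occur. All finite moments of a Gaussian polynomial of fixed degree are comparable [20]. Hölder's inequality therefore gives

$$N(\mathbb E_1A_j)\le C\alpha_0\qquad(j\ge1).\tag{13}$$

*Step 2: derivatives of the likelihood.* Let $\Phi(\xi)=\prod_i\varphi(\xi_i)$. For $j\ge1$, put

$$\Lambda(T)=(-1)^j\big\langle W^{\otimes j}T,\nabla^j\Phi(\xi)\big\rangle/\Phi(\xi).$$

For a bounded statistic $q$, let $g(x)=\mathbb E[q\mid x]$. Differentiating $\Phi(z-Wx)$ gives

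$$\langle\nabla^jg(x),T\rangle=\mathbb E[q\,\Lambda(T)\mid x].\tag{14}$$

Given $W$, group the terms of $\Lambda(T)$ by their set $S$ of distinct indices. This writes $\Lambda(T)=\sum_{|S|\le j}F_S(\xi_S)$, where each $F_S$ is centered in each variable and $\sum_S\sup|F_S|^2\le C\|W^{\otimes j}T\|^2$.

For $s\ge2$, martingale differences satisfy $\|\sum\Delta_i\|_{L^s}^2\le C_s\sum\|\Delta_i\|_{L^s}^2$, by the inequalities of Burkholder and Minkowski. Apply this $j$ times, each time grouping by the largest remaining index of $S$, and then integrate over $W$. We obtain

$$\|\Lambda(T)\|_{L^s}\le C_sN(T).\tag{15}$$

Now let $q$ have order $k$. Apply (12), (14) and (15) to each $q_S$, using only the at most $k$ neurons in $S$. Since $\|\operatorname{tr}^bT\|^2\le p^b\|T\|^2$, this gives

$$\sup_x\|\nabla^jg(x)\|\le Cp^{-j/4}\|q\|_\star.\tag{16}$$

*Step 3: the remainder of the Appell expansion.* Let $J=12k+12$ and

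$$r=g-\sum_{j<J}\frac1{j!}\langle\mathbb E_2\nabla^jg,A_j\rangle.$$

By (2), $\mathbb E_2\nabla^ir=0$ for $i<J$. For $i\ge J$, we have $\nabla^ir=\nabla^ig$. We must bound the mean of $r$ under the other law.

Take independent $x^{(u)}\sim\mu_u$, with common mean $\bar x$. For $\theta\in[0,\pi/2]$, set

$$x_\theta=\bar x+\cos\theta\,(x^{(2)}-\bar x)+\sin\theta\,(x^{(1)}-\bar x).$$

Each $x_\theta$ satisfies (1). Its first two moments do not depend on $\theta$, and $\mathbb E\|\dot x_\theta\|^2\le p$.

Let $\phi$ be smooth, with derivatives of polynomial growth. Subtracting a quadratic polynomial from $\phi$ does not change $\frac d{d\theta}\mathbb E\phi(x_\theta)$. At a given $\theta$, choose this polynomial so that the gradient and Hessian of the difference have mean zero. Cauchy–Schwarz and two applications of (1) then give

$$\Big|\frac d{d\theta}\mathbb E\phi(x_\theta)\Big|\le\sqrt p\,\big(\mathbb E\|\nabla^3\phi(x_\theta)\|^2\big)^{1/2}.$$

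Let $v_i=\sup_\theta(\mathbb E\|\nabla^ir(x_\theta)\|^2)^{1/2}$. Apply the last bound to $\phi=\langle T,\nabla^ir\rangle$ for unit tensors $T$, integrate from $\theta=0$, and use (1) again:

$$v_i\le v_{i+1}+2\sqrt p\,v_{i+3}\qquad(i<J).$$

Starting from (16) at $i=J,J+1,J+2$, downward induction gives $v_i\le Cp^{(J+2-i)/6-J/4}\|q\|_\star$. In particular,

$$|\mathbb E_1r|\le Cp^{1/3-J/12}\|q\|_\star\le\tfrac12p^{-k}\|q\|_\star.$$

*Step 4: conclusion.* By (14) and the definition of $r$,

$$\mathbb E_1q-\mathbb E_2q=\mathbb E_2[q\Lambda]+\mathbb E_1r,\qquad\Lambda=\sum_{1\le j<J}\frac{\Lambda(\mathbb E_1A_j)}{j!}.$$

By (13) and (15), $\|\Lambda\|_{L^s}\le C_s\alpha_0$ for every $s$. For fixed $\epsilon>0$, the contribution of $\{|\Lambda|>p^\epsilon\alpha_0\}$ to $\mathbb E|\Lambda|$ is therefore negligible. So (9) holds with $\alpha=p^\epsilon\alpha_0$. As $\alpha_0\ge p^{-K}$ and $\epsilon$ is arbitrary, Theorem 2 with $A=K$ proves (i). □

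*Proof of (ii).* Let the coordinates of $x$ be independent on $[-1,1]$. Give them density $\frac12$ under $\mu_1$ and $\frac12(1+\frac14L_{K+1})$ under $\mu_2$, where $L_{K+1}$ is the Legendre polynomial. The moments agree up to order $K$ and differ at order $K+1$. Since $|L_{K+1}|\le1$, both Poincaré constants are at most $\frac53\cdot\frac4{\pi^2}<1$.

From the observation, form $v=\sqrt p\,W^{\mathsf T}z/\|z\|$. Given $(x,Wx,\xi)$, the restriction of $W$ to $x^\perp$ is still Gaussian. We may thus write $v=ax+G$, with $G\sim\mathcal N(0,I_p)$ independent of $(x,Wx,\xi)$ and

$$a=\frac{\sqrt p\,z^{\mathsf T}Wx/\|z\|-G^{\mathsf T}x}{\|x\|^2}.$$

Under both laws, with $s^2=\frac13+\mathbb E\xi_1^2$,

$$\|x\|^2=\tfrac p3+O_P(\sqrt p),\quad z^{\mathsf T}Wx=\tfrac m3+O_P(\sqrt m),\quad\|z\|^2=ms^2+O_P(\sqrt m).$$

Hence $a=\bar a+O_P(p^{-1/2})$, where $\bar a=\sqrt\rho/s$. Expanding the powers and using Chebyshev's inequality,

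$$\sum_{l\le p}v_l^{K+1}=p\,\mathbb E_u(\bar ax_1+G_1)^{K+1}+O_P(\sqrt p).$$

The two centering terms differ by a fixed nonzero multiple of $p\rho^{(K+1)/2}$. This dominates $\sqrt p$ when $p\rho^{K+1}\to\infty$, so a threshold separates the classes. □

### 3.3. Learning the law of the layer

Theorem 1 also gives an algorithm, which needs no knowledge of $\mu$ or $W$.

**Theorem 4.** *Take the identity activation and fix $A>0$. From $n=p^{C}$ independent samples of $P_\mu^W$, polynomially many least-squares problems of polynomial size produce a law $\hat P$, with explicit density and sampler, such that*

$$\sup_{\mu\in\mathcal C_p}\mathbb E\operatorname{TV}(\hat P,P_\mu^W)\le p^{-A}.$$

*Proof.* Clipping changes polynomially many samples with negligible probability, so we use the clipped layer. Cut $\mathbb R$ into $Q=\lceil p^{A+2}\rceil$ intervals of equal $\varphi$-probability. Let $y_i$ be the index of the interval containing $z_i$.

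For $|t|\le2M$, the ratio $\varphi(\cdot-t)/\varphi$ is monotone and at most $R$. Redrawing each $z_i$ from $\varphi$ restricted to its interval thus changes the law by at most $mR/Q$. It suffices to learn the law of $y$.

Given $W$, for each $i<m$ and $a\le Q$, regress $Q\mathbf 1\{y_{i+1}=a\}$ on the functions of order $k$ in $(y_1,\dots,y_i)$. They form a space of dimension $D\le(mQ+1)^k$. By Theorem 1 for the quantizing activation, the squared approximation error is at most $p^{-\delta k}$, on average over $W$.

We use [21, Th. 11.3]. For a response bounded by $Q$, least squares truncated at $Q$ has mean squared estimation error at most $CQ^2D(1+\log n)/n$ plus eight times the squared approximation error.

Project each fitted vector onto the densities that are at least $1/R$, relative to the uniform law on $Q$ points. This convex set contains the true conditional density, so the error does not increase. The product of the resulting conditional laws has expected Kullback–Leibler error at most

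$$Rm\Big(8p^{-\delta k}+CQ^2D\,\frac{1+\log n}n\Big).$$

Choose $k$ large, then $n=p^C$, and apply Pinsker's inequality. □

### 3.4. Description of our results

Consider a classification task with classes in $\mathcal C_p$ and $n\le p^A$ training and test samples. Pass the samples through the same layer, with independent noises. Apply *any* learning procedure to the outputs, their labels and $W$. It may, for instance, train a network of any depth by backpropagation for any length of time.

Now replace each class by another law of $\mathcal C_p$ with the same moments up to order $K$. By Theorem 3, the law of the whole experiment changes by at most $p^{o(1)}n\alpha_0$. This tends to zero when $(K+1)\delta>4A+1$. Every bounded performance measure is then asymptotically determined, in distribution, by $K$ moments. By Theorem 4, comparing the learned class densities attains the Bayes error of the pre-activations, up to any fixed inverse power of $p$.

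For $K=2$, the Gaussian law with the same mean and covariance as $\mu$ belongs to $\mathcal C_p$. For a single sample, the two outputs are then at distance at most $p^{o(1)}m^{3/2}/p$.

Concentration is essential, and light tails cannot replace it. Choose a nonzero signed measure on $K+2$ points of $[1,2]$ that annihilates the polynomials of degree at most $K$. Its normalized positive and negative parts are two laws for a radius $r$. With $G$ standard Gaussian, the two vectors $x=rG$ are sub-Gaussian and share $K$ moments. Yet $\|z\|^2/m$ separates them as soon as $m\to\infty$.

Our proofs require Gaussian weights and some noise, and the exponent $C$ in Theorem 4 grows as $\delta\to0$. They do not cover widths proportional to $p$. In that regime, the test in Theorem 3(ii) still applies, so no fixed number of moments determines the law of the layer.
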